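# PARAMETER SHARING WITHOUT INTERFERENCE: LOGARITHMIC WIDTH SUFFICES FOR MONOTONIC IMPROVEMENT TO NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trust region methods guarantee that the return never decreases. In cooperative multi-agent reinforcement learning (MARL) they are often run on a network shared by all agents, and there the guarantee says little: the agents' gradients interfere, and training can stop far from equilibrium. We prove that a narrow shared network with frozen random softmax heads avoids this failure in every finite cooperative Markov game. Consider $n$ agents with at most $m$ actions each, a state space $\mathcal S$ and a shared layer of width $d$. With high probability, uniformly over features of norm at most $R$, the shared gradient moves every logit as separate networks would, up to an error $O\big(\sqrt{(R^2+\log(nm|\mathcal S|))/d}\big)$. The dependence on $R$, $n$ and $|\mathcal S|$ is optimal. We also prove a policy improvement bound whose penalty is polylogarithmic in $n$. Consequently, for fixed accuracy, discount and $m$, simultaneous gradient updates at width $O(\log(n|\mathcal S|))$ improve the return monotonically and reach an approximate Nash equilibrium of the unrestricted game. No similarity between agents is assumed. In contrast, any fixed heads of width at most $n/2$ fail in some game, and updates certified by the usual KL bound can need $\Omega(n/d)$ iterations.

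## 1 INTRODUCTION

Trust Region Policy Optimization (Schulman et al., 2015) raises a lower bound on the return at each iteration, and Proximal Policy Optimization (PPO) (Schulman et al., 2017) is its first-order approximation. For one agent, the lower bound explains why small steps are safe.

Large teams add a second concern. One network per agent is expensive, so agents commonly share parameters (Yu et al., 2021). An update meant for one agent then changes every other agent. The paper introducing Full-Pipeline PPO (FP3O) (Anonymous, n.d.; later version by Feng et al., 2023) shows that this side effect disrupts sequential updates and inflates the Kullback–Leibler (KL) divergence. It asks for a method that is both theoretically sound and compatible with sharing.

Monotonicity answers only part of that request, since a network that never moves is monotone. What one wants to know is whether a shared network can learn what separate networks learn, and how large it must be. Counting dimensions is discouraging. With $d\ll n$ shared features, most directions in policy space are unavailable, and the agents' gradients can cancel exactly. Moreover, changing one agent's policy by a constant typically changes the joint policy by about $n/d$ in KL divergence.

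In this paper we show that, with random heads, these side effects almost entirely cancel. We prove that the shared network reproduces each agent's own gradient (Theorem 1) and the return of any prescribed unshared policy of bounded norm (Theorem 2). It obeys a trust region bound in feature space with a polylogarithmic penalty (Theorem 3). The resulting algorithm, *Random-Head Policy Optimization (RHPO)*, improves monotonically to a policy from which no agent can gain much, even by deviating outside the architecture (Theorem 4). Theorems 5 and 6 give lower bounds.

## 2 RELATED WORK

**Trust regions and equilibria.** HAPPO (Kuba et al., 2022) derives monotonic improvement from sequential updates of separate policies. FP3O updates agents in parallel. Its original guarantee concerns unparameterized policies under a sign assumption on the updates, and its later version covers sharing under an additional constraint. Neither guarantee addresses the quality of the final policy. Policy gradient methods are known to reach Nash equilibria when each agent has its own parameters (Leonardos et al., 2022; Ding et al., 2022). In one-state cooperative games the iteration count can be independent of $n$ (Cen et al., 2022), but the number of trained parameters is still linear in $n$.

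**Parameter sharing.** Identical policies can be exponentially suboptimal (Kuba et al., 2022), while agent identifiers restore expressiveness for a sufficiently rich network (Terry et al., 2020). Tessera et al. (2025) identify gradient interference experimentally as a main obstacle. Proposed remedies include clustering (Christianos et al., 2021), pruning masks (Kim & Sung, 2023) and progress-dependent sharing (Stone et al., 2026). The closest theorem we know is by Emmons et al. (2022): in a *symmetric* team game, a locally optimal symmetric profile is a Nash equilibrium. We obtain an approximate analogue for arbitrary games, with the symmetry supplied by the distribution of the heads. We know of no earlier guarantee of this kind at width sublinear in $n$.

**Random subspaces.** Training in a fixed random subspace goes back at least to Li et al. (2018). Larsen et al. (2022) characterize when such a subspace meets a sublevel set. Other guarantees assume that the objective has few relevant directions (Wang et al., 2016) or redraw the subspace at every step (Cartis et al., 2022). Our subspace is drawn once, and our objectives have no low-dimensional structure. For example, the game of Theorem 5(b) has a Hessian with $n-1$ nonzero eigenvalues of equal magnitude and nuclear norm of order $\sqrt n$.

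Our proofs combine classical symmetrization, the PAC-Bayesian change of measure (Catoni, 2007) and the increment argument of Schechtman (1989) for Dvoretzky's theorem.

## 3 PRELIMINARIES

**Problem formulation.** A cooperative Markov game has a finite state space $\mathcal S$, transition kernel $P$, discount $\gamma\in[0,1)$, initial distribution $\rho_0$ and common reward $r(s,\boldsymbol a)\in[0,1]$. Agent $i\in\{1,\dots,n\}$ has $m_i$ actions, where $2\le m_i\le m$, and $N=\sum_im_i$. We normalize values to $[0,1]$:
$$V_{\boldsymbol\pi}(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,\boldsymbol a_t)\,\Big|\,s_0=s\Big],\qquad Q_{\boldsymbol\pi}=(1-\gamma)r+\gamma PV_{\boldsymbol\pi}.$$
Let $A_{\boldsymbol\pi}=Q_{\boldsymbol\pi}-V_{\boldsymbol\pi}$, $\mathcal J(\boldsymbol\pi)=\mathbb E_{\rho_0}V_{\boldsymbol\pi}$ and $\rho_{\boldsymbol\pi}(s)=\sum_t\gamma^t\Pr(s_t=s)$. The advantage of action $b$ for agent $i$ is $A^i_{\boldsymbol\pi}(s,b)=\mathbb E_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}}A_{\boldsymbol\pi}(s,b,\boldsymbol a^{-i})$. A product policy is an *$\epsilon$-Nash equilibrium* if no agent can raise the value of any state by more than $\epsilon$ by changing its own policy.

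We write $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. For a failure probability $\delta\in(0,1)$, put $\iota=\log(4N|\mathcal S|/\delta)$.

**Network types.** Logits $\theta\in\mathbb R^N$ define the product distribution $p_\theta$ with $p^i_\theta(b)\propto e^{\theta_{ib}}$. Without sharing, every coordinate of $\theta(s)$ is a free parameter. With sharing, a common trunk outputs features $z(s)\in\mathbb R^d$, and
$$\pi_z^i(b|s)\propto\exp\langle w_{ib},z(s)\rangle .$$
The heads $w_{ib}$ are the rows of $W\in\mathbb R^{N\times d}$. This is the partially shared architecture used in the FP3O experiments, except that we freeze the heads, so every trained parameter is shared. Unless stated otherwise, **the game is fixed first, and $W$ then has independent $\mathcal N(0,1/d)$ entries.**

We abbreviate $\boldsymbol\pi_z$ to $z$ in subscripts and define
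$$g_z(s)_{ib}=\pi^i_z(b|s)A^i_z(s,b),\qquad h_z(s)=W^\top g_z(s).$$
Up to the factor $\rho_z(s)$, these are the gradients of $\mathcal J$ with respect to the unshared logits and the shared features. The vector $h_z(s)$ is also the gradient, at the old policy, of the sum of the agents' PPO objectives at $s$. This sum is what FP3O's independence step optimizes.

**Multi-agent trust region learning.** The analyses of HAPPO and FP3O rest on
$$\mathcal J(\tilde{\boldsymbol\pi})\ge\mathcal J(\boldsymbol\pi)+\sum_s\rho_{\boldsymbol\pi}(s)\,\mathbb E_{\boldsymbol a\sim\tilde{\boldsymbol\pi}}A_{\boldsymbol\pi}(s,\boldsymbol a)-\frac{4\gamma\max|A_{\boldsymbol\pi}|}{(1-\gamma)^2}\sum_{i=1}^nD^{\max}_{\rm KL}(\pi^i,\tilde\pi^i),\tag{1}$$
where $D^{\max}_{\rm KL}$ is the largest KL divergence over states. We call an update *KL-certified* if the right side of (1) is at least $\mathcal J(\boldsymbol\pi)$.

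## 4 THE RHPO ALGORITHM

Subsection 4.1 bounds the interference between agents. Subsection 4.2 gives a replacement for (1). Subsection 4.3 states the algorithm, and Subsection 4.4 gives its guarantee.

### 4.1 INTERFERENCE BETWEEN AGENTS

A step of size $\eta$ along the shared gradient changes the logits by $\eta Wh_z(s)$. Separate networks would change them by $\eta g_z(s)$. Our main estimate compares the two.

**Theorem 1.** *(Uniform Interference Bound) Let $R\ge1$ and $d\ge C(R^2+\iota)$. With probability at least $1-\delta$, every feature map $z$ and every state $s$ with $|z(s)|\le R$ satisfy*
$$\|Wh_z(s)-g_z(s)\|_\infty\le C\sqrt{\frac{R^2+\iota}{d}}.$$

Appendix B.3 gives the proof. Because the bound is uniform in $z$, it applies to any trunk and any optimizer. The proof also allows $V_z$ to be replaced by any critic with values in $[0,1]$, such as the old critic in FP3O's dependence step.

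For a vector $g$ independent of $W$, such a bound is the Johnson–Lindenstrauss lemma. Here $g$ depends on $W$ through logits whose norm can be of order $R\sqrt{N/d}$. A union bound over features also fails: an error $\epsilon$ has probability about $e^{-c\epsilon^2d}$, while a net of the ball has $e^{\Omega(d)}$ points.

Instead, we draw two actions for each agent and let a fair coin choose between them. Given the two draws, the heads of those two actions remain exchangeable. The side effects on different agents therefore carry independent random signs. A change of measure turns this cancellation into a Lipschitz upper bound, which can be controlled on the whole ball.

The same estimate shows that sharing preserves returns.

**Theorem 2.** *(Return Preservation) Let $R\ge1$ and $d\ge C(R^2+\iota)$. Before drawing $W$, fix an unshared policy with logits $|\theta(s)|\le R$ and value $V_\theta$. With probability at least $1-\delta$, the features $z(s)=W^\top\theta(s)$ satisfy*
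$$\|V_z-V_\theta\|_\infty\le\frac{CR}{1-\gamma}\sqrt{\frac{R^2+\iota}{d}}.$$

Appendix B.4 gives the proof.

### 4.2 A TRUST REGION IN FEATURE SPACE

Bound (1) charges for the motion of every agent. Appendix A shows that KL-certified updates consequently need $\Omega(n/d)$ iterations even in a trivial game. Charging only for the motion of the features removes this cost. Let $L=C_1\iota^2$, where $C_1$ is a sufficiently large absolute constant.

**Theorem 3.** *(Shared Policy Improvement Bound) Let $d\ge C\iota$. With probability at least $1-\delta$, all feature maps $z,\tilde z$ with values in the ball of radius $\sqrt d$ satisfy*
$$\mathcal J(\boldsymbol\pi_{\tilde z})\ge\mathcal J(\boldsymbol\pi_z)+\sum_s\rho_z(s)\langle h_z(s),\tilde z(s)-z(s)\rangle-\frac{2L}{(1-\gamma)^2}\max_s|\tilde z(s)-z(s)|^2 .$$

Appendix B.5 gives the proof. The bound is an equality at $\tilde z=z$. Hence any trunk update that raises its right side also raises the return, with all agents updated at once.

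### 4.3 THE COMPLETE ALGORITHM

Softmax gradients vanish near deterministic policies, so we keep the logits bounded. For a target $\epsilon\in(0,1)$, set
$$\tau=(1-\gamma)\epsilon,\qquad\alpha=\frac{\tau^2}{60m^2},\qquad B=1+\frac12\log\frac{2m}{\tau}.$$
Let $\Pi$ be the Euclidean projection onto $\mathcal Z=\{z\in\mathbb R^d:\|Wz\|_\infty\le B\}$, and define
$$z^+(s)=\Pi\big(z(s)+h_z(s)/L\big).$$
A state is *settled* if $L|z^+(s)-z(s)|\le\alpha$. Every state is settled at a constrained first-order stationary point, where $z^+=z$. RHPO stores one shared feature vector per state.

**Algorithm 1** Policy iteration of RHPO

1. Draw $W$ and set $z_0(s)=0$ for all $s$.
2. For $k=0,1,\dots$:
   - Compute $h_{z_k}(s)$ and $z_k^+(s)$ for all $s$.
   - If every state is settled, return $\boldsymbol\pi_{z_k}$.
   - Set $z_{k+1}(s)=z_k(s)$ at settled states and $z_{k+1}(s)=z_k^+(s)$ elsewhere.

### 4.4 MONOTONIC IMPROVEMENT TO EQUILIBRIUM

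**Theorem 4.** *Let $d\ge C\iota/\alpha^4$. With probability at least $1-\delta$, both statements below hold.*

*(a) If $z:\mathcal S\to\mathcal Z$ satisfies $\max_s|z(s)|\le2/\alpha$ and all states are settled, then $\boldsymbol\pi_z$ is an $\epsilon$-Nash equilibrium.*

*(b) Algorithm 1 satisfies $V_{z_{k+1}}(s)\ge V_{z_k}(s)$ for all $k$ and $s$. It updates each state at most $2L/\alpha^2$ times and returns an $\epsilon$-Nash equilibrium.*

Appendix B.6 gives the proof. For fixed $m,\gamma,\epsilon,\delta$, RHPO trains $O(\log(n|\mathcal S|))$ numbers per state, where separate policies train $\Omega(n)$. In the game of Appendix A at this width, it needs $O(\log^2n)$ iterations, while every KL-certified method needs $\Omega(n/\log n)$.

## 5 HARD INSTANCES

In this section every agent has two actions. We first show that $n$, $R$ and $|\mathcal S|$ each enter Theorem 1 at the correct rate.

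**Theorem 5.** *Let $\gamma=1/2$ and let $k$ be odd with $C\le k\le cd$. In each regime below there is a game in which, with probability at least $1/2$, some $z$ with $\max_s|z(s)|\le R$ satisfies $\max_s\|Wh_z(s)-g_z(s)\|_\infty\ge c\sqrt{k/d}$.*

*(a) $n=2^k+1$, $|\mathcal S|=1$, $R=1$.*

*(b) $n=2k+1$, $|\mathcal S|=1$, $R=2\sqrt k$.*

*(c) $n=k+1$, $|\mathcal S|=2^k+1$, $R=1$.*

The next result shows that both randomness and logarithmic width are needed.

**Theorem 6.** *(a) For every fixed $W$ with $d\le n/2$, there is a one-state game in which $h_z=0$ at $z=0$, although some agent can gain $1/4$ by deviating.*

*(b) Let $\epsilon\le1/5$ and $d\le\frac14\min\{n,\ \log|\mathcal S|/\log(1/\alpha)\}$. There is a game with $n$ agents and $|\mathcal S|$ states in which, with probability at least $1-e^{-2d}$, no iterate of Algorithm 1 is an $\epsilon$-Nash equilibrium.*

Appendix B.7 proves both theorems. By Theorem 6(a), our guarantees cannot follow from any property of $W$ alone, such as incoherence or restricted isometry. By Theorem 6(b), the width that RHPO needs at fixed accuracy is $\Theta(\log|\mathcal S|)$ whenever $\log|\mathcal S|\le n\le|\mathcal S|$.

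## 6 CONCLUSION

With random heads, a shared layer of logarithmic width supports simultaneous, monotone learning of an approximate equilibrium in any finite cooperative Markov game. Sharing does cause a large KL divergence, but most of that divergence has no effect on the return.

The results assume a common observed state, exact advantages and frozen heads. Theorem 4(b) also needs a trunk that can set each state's features freely. The polynomial dependence of the width on $m/((1-\gamma)\epsilon)$ is large, and we do not claim it is optimal. The saving disappears when $|\mathcal S|$ is exponential in $n$, and Theorem 6(b) shows that RHPO cannot avoid this without further structure.

## 7 REPRODUCIBILITY STATEMENT

The paper contains no experiments. All proofs appear in the appendices, and the main external inequalities are stated at the start of Appendix B.

## REFERENCES

Anonymous. Holding monotonic improvement and generality for multi-agent proximal policy optimization. Manuscript under double-blind review, n.d.

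C. Cartis, J. Fowkes, and Z. Shao. Randomised subspace methods for non-convex optimization, with applications to nonlinear least-squares. arXiv:2211.09873, 2022.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

F. Christianos, G. Papoudakis, M. A. Rahman, and S. V. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. *ICML*, 2021.

D. Ding, C.-Y. Wei, K. Zhang, and M. R. Jovanović. Independent policy gradient for large-scale Markov potential games. *ICML*, 2022.

S. Emmons, C. Oesterheld, A. Critch, V. Conitzer, and S. Russell. For learning in symmetric teams, local optima are global Nash equilibria. *ICML*, 2022.

L. Feng, D. Xing, J. Zhang, and G. Pan. FP3O: Enabling proximal policy optimization in multi-agent cooperation with parameter-sharing versatility. arXiv:2310.05053, 2023.

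W. Kim and Y. Sung. Parameter sharing with network pruning for scalable multi-agent deep reinforcement learning. *AAMAS*, 2023.

J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.

B. W. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. *ICLR*, 2022.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.

C. Li, H. Farkhoor, R. Liu, and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Schechtman. A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 1989.

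J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

W. Stone, J. Mani, and L. Kozachkov. ShatterNet: Progress-dependent parameter sharing for multi-agent reinforcement learning. arXiv:2612.04531, 2026.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

J. K. Terry, N. Grammel, S. Son, B. Black, and A. Agrawal. Revisiting parameter sharing in multi-agent deep reinforcement learning. arXiv:2005.13625, 2020.

K. A. Tessera, A. Rahman, A. Storkey, and S. V. Albrecht. HyperMARL: Adaptive hypernetworks for multi-agent RL. *NeurIPS*, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 55, 2016.

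C. Yu, A. Velu, E. Vinitsky, Y. Wang, A. Bayen, and Y. Wu. The surprising effectiveness of PPO in cooperative, multi-agent games. arXiv:2103.01955, 2021.

## A THE LIMITATION OF KL TRUST REGIONS

For binary actions $x_j\in\{\pm1\}$, write $\nu_j=w_{j,+}-w_{j,-}\sim\mathcal N(0,2I/d)$. Then $\mathbb Ex_j=\tanh(\langle\nu_j,z\rangle/2)$.

**Proposition 1.** *Take one state, $\gamma=1/2$, reward $\mathbf 1\{x_1=1\}$ and $n\ge Cd$. With probability at least $1-Ce^{-cd}$, every KL-certified sequence $z_0=0,z_1,\dots,z_T$ that ends at a $1/4$-Nash equilibrium has $T\ge cn/d$.*

*Proof.* For a fixed unit vector $\omega$, we have $\Pr(\langle\nu_j,\omega\rangle\ge d^{-1/2})>0.23$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By uniform convergence, with the stated probability every unit $\omega$ satisfies $\langle\nu_j,\omega\rangle\ge d^{-1/2}$ for at least $n/5$ agents. We may also assume $|\nu_1|\le2$.

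Let $q_k\in[0,1]^n$ list the probabilities of action $+1$ at iteration $k$. The equilibrium condition gives $q_{T,1}\ge3/4$. Hence $\langle\nu_1,z_T\rangle\ge\log3$ and $|z_T|\ge1/2$. At least $n/5$ agents therefore have $q_{T,j}-1/2\ge c/\sqrt d$, so $|q_T-q_0|^2\ge cn/d$.

In this game the advantage term of (1) equals $q_{k+1,1}-q_{k,1}$, and the penalty coefficient is at least $2$. Summing the certificates and using Pinsker's and the Cauchy–Schwarz inequalities gives
$$\frac14\ge\sum_{k<T}\sum_iD_{\rm KL}(\pi^i_{z_k},\pi^i_{z_{k+1}})\ge2\sum_{k<T}|q_{k+1}-q_k|^2\ge\frac{2|q_T-q_0|^2}{T}.\qquad\square$$

## B PROOFS

A random variable is called *subgaussian* if $\|X\|_{L^q}\le C\sqrt q$ for all $q\ge2$, and *subexponential* if $\|X\|_{L^q}\le Cq$. We use the following facts. The first three are in Vershynin (2018) and Ledoux & Talagrand (1991).

- **Gaussian concentration.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. In particular, $\|W\|_{\rm op}\le3+\sqrt{N/d}\le4\sqrt N$ with probability at least $1-e^{-2d}$.
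- **Dudley's inequality.** If a centered process on a unit sphere in $\mathbb R^d$ has subgaussian ratios $(F(\omega)-F(\omega'))/|\omega-\omega'|$, then $\mathbb E\sup F\le C\sqrt d$.
- **Bernstein and Hanson–Wright inequalities.** Let the $X_j$ be independent and centered, and let $q\ge2$. If they are subexponential, then $\|\sum_jt_jX_j\|_{L^q}\le Cq|t|$. If they are subgaussian, then $\|\sum_{j\ne l}M_{jl}X_jX_l\|_{L^q}\le Cq\|M\|_F$.
- **Gaussian comparison** (Ledoux & Talagrand, 1991, Lemma 4.6). Let the $X_j$ be independent, symmetric and subgaussian, and let the $t_j$ be vectors in a normed space. The $L^q$ norm of $\|\sum_jX_jt_j\|$ is at most $C$ times its value for standard Gaussian $X_j$.
- **Hypercontractivity** (O'Donnell, 2014, Chapter 9). For $f:\{\pm1\}^n\to\mathbb R$ and $0<\varrho\le1$, the degree-$t$ Fourier part satisfies $\varrho^t\|f^{=t}\|_{L^2}\le\|f\|_{L^{1+\varrho^2}}$.

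### B.1 PAIRED SAMPLING

A *channel* $K$ assigns to each joint action a distribution on a finite set $Y$. Put
$$G(\theta)=\mathbb E_{\boldsymbol a\sim p_\theta}K(\cdot|\boldsymbol a)\in\mathbb R^Y,\qquad H=\log(e|Y|).$$

State $s$ defines a channel $K_s$ on $Y=\mathcal S\cup\{\top,\bot\}$. It gives mass $\gamma P(s'|s,\boldsymbol a)$ to $s'$, mass $(1-\gamma)r(s,\boldsymbol a)$ to $\top$, and the rest to $\bot$. For this channel $H\le2\iota$. Let $v_z\in[0,1]^Y$ equal $V_z$ on $\mathcal S$, $1$ at $\top$ and $0$ at $\bot$. Then
$$\langle v_z,G_s(\theta)\rangle=\mathbb E_{\boldsymbol a\sim p_\theta}Q_z(s,\boldsymbol a),\qquad g_z(s)=\nabla_\theta\langle v_z,G_s(\theta)\rangle\big|_{\theta=Wz(s)}.\tag{2}$$

For a direction $\xi\in\mathbb R^N$, let $\zeta_j(b)=\xi_{jb}-\sum_{b'}p^j_\theta(b')\xi_{jb'}$ and $U=\sum_j\zeta_j(a_j)$. Under $p_\theta$ we have $\mathbb EU=0$ and $\mathbb EU^2\le|\xi|^2$. Differentiation gives
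$$DG(\theta)[\xi]=\mathbb E[K(\cdot|\boldsymbol a)U],\qquad D^2G(\theta)[\xi,\xi]=\mathbb E[K(\cdot|\boldsymbol a)(U^2-\mathbb EU^2)].\tag{3}$$
The third derivative has weight $U^3-3U\,\mathbb EU^2-\mathbb EU^3$, and $|U|\le2\sqrt n|\xi|$. Thus, as multilinear maps from $\ell_2$ to $\ell_1$,
$$\|DG\|\le1,\qquad\|D^2G\|\le2,\qquad\|D^3G\|\le C\sqrt n.\tag{4}$$
In particular $|g_z(s)|\le1$. The Hessian of the log-partition function is at most $I$, so $D_{\rm KL}(p_\theta,p_{\theta'})\le|\theta-\theta'|^2/2$.

Fix two joint actions $\boldsymbol b,\boldsymbol b'$. For $x\in\{\pm1\}^n$, let $\boldsymbol a(x)$ use $b_j$ where $x_j=1$ and $b'_j$ where $x_j=-1$. Let $f_y(x)=K(y|\boldsymbol a(x))$. With $x$ uniform, define
$$\hat f_y(j)=\mathbb E_x[f_yx_j],\qquad\hat f_y(j,l)=\mathbb E_x[f_yx_jx_l],$$
$$\Delta_j=\xi_{jb_j}-\xi_{jb'_j},\qquad\Gamma_j=\zeta_j(b_j)^2-\zeta_j(b'_j)^2 .$$

**Lemma 1.** *If $\boldsymbol b,\boldsymbol b'$ are drawn independently from $p_\theta$, then*
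$$DG_y(\theta)[\xi]=\mathbb E\sum_j\hat f_y(j)\Delta_j,$$
$$D^2G_y(\theta)[\xi,\xi]=\mathbb E\Big[\sum_{j\ne l}\hat f_y(j,l)\Delta_j\Delta_l+\sum_j\hat f_y(j)\Gamma_j\Big].$$
*Moreover, $\sum_y\|f_y^{=t}\|_{L^2}\le eH^{t/2}$ for all $\boldsymbol b,\boldsymbol b'$ and $t\in\{1,2\}$.*

*Proof.* The joint actions $\boldsymbol a=\boldsymbol a(x)$ and $\boldsymbol a'=\boldsymbol a(-x)$ are independent with law $p_\theta$. Also,
$$x_j\Delta_j=\zeta_j(a_j)-\zeta_j(a'_j),\qquad x_j\Gamma_j=\zeta_j(a_j)^2-\zeta_j(a'_j)^2.$$
Averaging over $\boldsymbol a'$ turns $\sum_jx_j\Delta_j$ into $U$. It turns $\sum_{j\ne l}x_jx_l\Delta_j\Delta_l+\sum_jx_j\Gamma_j$ into $U^2-\mathbb EU^2$. Both identities now follow from (3).

Let $\mu_y=\mathbb E_xf_y$, and discard outcomes with $\mu_y=0$. Since $0\le f_y\le1$, hypercontractivity with $\varrho^2=1/\log(e/\mu_y)$ gives
$$\|f_y^{=t}\|_{L^2}\le\varrho^{-t}\mu_y^{1-\varrho^2}\le e\,\mu_y\log^{t/2}(e/\mu_y).$$
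Sum over $y$ and apply Jensen's inequality, using $\sum_y\mu_y=1$. □

Call a random pair $(\theta,\xi)$ *admissible* if the vectors $(\theta_{jb},\xi_{jb})\in\mathbb R^2$ are i.i.d. centered Gaussians with $\operatorname{Var}\theta_{jb}\le1$ and $\operatorname{Var}\xi_{jb}=1$. The two coordinates may be arbitrarily correlated. For fixed $|z|\le\sqrt d$ and $|u|=1$, the pair $(Wz,\sqrt d\,Wu)$ is admissible.

Define $\Lambda=\sum_y|\sum_j\hat f_y(j)\Delta_j|$. This is a function of $(\boldsymbol b,\boldsymbol b',\xi)$ that **does not involve $\theta$**. By Lemma 1,
$$\|DG(\theta)[\xi]\|_1\le\mathbb E_{\boldsymbol b,\boldsymbol b'\sim p_\theta}\Lambda.\tag{5}$$

**Lemma 2.** *Draw an admissible pair, and then draw $\boldsymbol b,\boldsymbol b'$ independently from $p_\theta$. For $q\ge2$,*
$$\|\Lambda\|_{L^q}\le C(\sqrt H+\sqrt q),\qquad\big\|\,\|D^2G(\theta)[\xi,\xi]\|_1\big\|_{L^q}\le CqH.$$

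*Proof.* Condition on $\boldsymbol b,\boldsymbol b'$, which fixes the functions $f_y$. The agents' blocks $(\theta_j,\xi_j)$ remain independent. Relative to its Gaussian law, block $j$ has density
$$\varphi_j=\frac{p^j_\theta(b_j)p^j_\theta(b'_j)}{\mathbb E[p^j_\theta(b_j)p^j_\theta(b'_j)]}.$$
If $b_j=b'_j$, then $\Delta_j=\Gamma_j=0$. Otherwise, exchanging the coordinates $b_j$ and $b'_j$ preserves both the Gaussian law and $\varphi_j$, and it reverses the signs of $\Delta_j$ and $\Gamma_j$. These variables are therefore conditionally symmetric.

To bound their tails, fix an action $b$ and work under the Gaussian law. Let $\bar\theta_j$ be the arithmetic mean of agent $j$'s logits. Jensen's inequality gives $m_jp^j_\theta(b)\le e^{\theta_{jb}-\bar\theta_j}$, so $\|m_jp^j_\theta(b)\|_{L^4}\le e^2$. It also gives
$$\mathbb E\log(m_jp^j_\theta(b))=-\mathbb E\log\Big(\frac1{m_j}\sum_{b'}e^{\theta_{jb'}}\Big)\ge-\frac12.$$
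Hence the denominator of $\varphi_j$ is at least $e^{-1}m_j^{-2}$, and $\|\varphi_j\|_{L^2}\le e^5$. Next, by convexity and the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\sum_bp^j_\theta(b)\xi_{jb}\Big|^q\le\sum_b\mathbb E\big[p^j_\theta(b)|\xi_{jb}|^q\big]\le e^2(C\sqrt q)^q.$$
Thus each $\zeta_j(b)$ is subgaussian under the Gaussian law. By Cauchy–Schwarz against $\varphi_j$, it remains subgaussian after conditioning. So $\Delta_j$ is conditionally subgaussian and $\Gamma_j$ is conditionally subexponential.

The seminorm $t\mapsto\sum_y|\sum_j\hat f_y(j)t_j|$ is at most $\mathbb E_x|\langle t,x\rangle|\le|t|$. Its standard Gaussian mean is at most $\sum_y\|f_y^{=1}\|_{L^2}\le e\sqrt H$. Gaussian comparison and concentration give the first bound, conditionally and hence unconditionally.

For each $y$, the bracket in the second identity of Lemma 1 has conditional $L^q$ norm at most $Cq(\|f_y^{=2}\|_{L^2}+\|f_y^{=1}\|_{L^2})$, by the Hanson–Wright and Bernstein inequalities. These bounds sum to at most $CqH$. Remove the conditioning, and apply Jensen's inequality to the average over $\boldsymbol b,\boldsymbol b'$ given $(\theta,\xi)$. □

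### B.2 FROM A TYPICAL FEATURE TO ALL FEATURES

**Lemma 3.** *There are $1$-Lipschitz functions $\Psi_\xi:\mathbb R^N\to[0,\infty)$ such that*
$$\|DG(\theta)[\xi]\|_1\le C\big(\sqrt H+\Psi_\xi(\theta)\big)\quad\text{for all }\theta,\xi,$$
*and $\mathbb E\exp(\Psi_\xi(\theta)^2)\le2$ for every admissible pair.*

*Proof.* Let $X=(\Lambda/C_0-\sqrt H)_+$. For a sufficiently large absolute constant $C_0$, Lemma 2 and Markov's inequality give $\Pr(X>t)\le e^{2-9t^2}$ under every admissible law. Hence $\mathbb Ee^{X^2}\le2$.

For fixed $\xi$, define
$$Z_\xi(\theta)=\mathbb E_{\boldsymbol b,\boldsymbol b'\sim p_\theta}e^{X^2},\qquad\Psi_\xi(\theta)=\inf_{\theta'}\Big\{\sqrt{\log Z_\xi(\theta')}+|\theta-\theta'|\Big\}.$$
The function $\Psi_\xi$ is nonnegative and $1$-Lipschitz. It satisfies $\exp(\Psi_\xi^2)\le Z_\xi$, which proves the moment bound.

Because $X$ does not involve $\theta$, the Donsker–Varadhan inequality gives, for every $\theta'$,
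$$\mathbb E_{\boldsymbol b,\boldsymbol b'\sim p_\theta}X^2\le2D_{\rm KL}(p_\theta,p_{\theta'})+\log Z_\xi(\theta')\le|\theta-\theta'|^2+\log Z_\xi(\theta').$$
Therefore $\mathbb E_{\boldsymbol b,\boldsymbol b'\sim p_\theta}X\le\Psi_\xi(\theta)$, and (5) finishes the proof. □

**Lemma 4.** *Fix a channel and a unit vector $u\in\mathbb R^d$. Suppose $d\ge2$, $1\le R\le\sqrt d$ and $\log N\le\ell\le d$. With probability at least $1-28e^{-\ell}$,*
$$\sup_{|z|\le R}\|DG(Wz)[Wu]\|_1\le\frac{C(R+\sqrt H+\sqrt\ell)}{\sqrt d}.$$

*Proof.* Put $\xi=\sqrt d\,Wu$. By Lemma 3, it suffices to show that $\sup_{|z|\le R}\Psi_\xi(Wz)\le C(R+\sqrt\ell)$.

Write $z=tu+\sigma\omega$, where $\sigma\ge0$ and $\omega$ is a unit vector orthogonal to $u$. Round $t$ and $\sigma$ towards zero to multiples of $R/\sqrt N$. On the event $\|W\|_{\rm op}\le4\sqrt N$, this changes $\Psi_\xi(Wz)$ by at most $6R$. At most $9N$ pairs $(t,\sigma)$ remain.

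Fix one pair and condition on $\xi$. The restriction of $W$ to $u^\perp$ is independent of $\xi$. Consider the process $F(\omega)=\Psi_\xi(tWu+\sigma W\omega)$. Its conditional mean $M$ does not depend on $\omega$. Lemma 3 and Jensen's inequality give $\mathbb Ee^{M^2}\le2$, so $\Pr(M>\sqrt{2\ell})\le2e^{-2\ell}$.

We bound the increments as in Schechtman (1989). The vectors $\omega+\omega'$ and $\omega-\omega'$ are orthogonal, so their images under $W$ are independent. Given the first image, $F(\omega)-F(\omega')$ is an odd function of the second and has mean zero. As a function of the underlying standard Gaussian vector, it is $\sigma|\omega-\omega'|/\sqrt d$-Lipschitz. Gaussian concentration and Dudley's inequality yield
$$\mathbb E\big[\sup_\omega F(\omega)\,\big|\,\xi\big]\le M+C\sigma.$$

The supremum is $\sigma/\sqrt d$-Lipschitz in the standardized entries of $W$ on $u^\perp$. It therefore exceeds its conditional mean by more than $2\sigma$ with probability at most $e^{-2d}$. The total failure probability is at most $9N(2e^{-2\ell}+e^{-2d})+e^{-2d}\le28e^{-\ell}$. □

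### B.3 PROOF OF THEOREM 1

Bernstein's tail inequality for Gaussian inner products and a union bound show that, with probability at least $1-\delta/4$,
$$\kappa:=\max_{j,l}|(WW^\top-I)_{jl}|\le C\sqrt{\iota/d}\le1.\tag{6}$$
In particular every row of $W$ has norm at most $2$.

Fix a state $s$, an agent $i$ and two of its actions $b,b'$. Fixing $a_i=b'$ in $K_s$ gives a channel for the other agents, with mean $G_{s,i,b'}$. Their heads $W_{-i}$ are independent of $w_{ib}$. Condition on $w_{ib}$ and apply Lemma 4 to this channel with $u=w_{ib}/|w_{ib}|$ and $\ell=5\iota$. (This step is vacuous if $n=1$.) There are at most $|\mathcal S|N^2$ choices of $(s,i,b,b')$, so all these bounds hold together with probability at least $1-\delta/4$.

Now take any $z$ and $s$ with $|z(s)|\le R$, and write $g=g_z(s)$. By (2),
$$(WW^\top g)_{ib}=\sum_{b'}\langle w_{ib},w_{ib'}\rangle g_{ib'}+\sum_{b'}\pi^i_z(b'|s)\big\langle v_z,\,DG_{s,i,b'}(W_{-i}z(s))[W_{-i}w_{ib}]\big\rangle.$$
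Since $\sum_{b'}|g_{ib'}|\le1$, the first sum is within $\kappa$ of $g_{ib}$. Since $\|v_z\|_\infty\le1$, the second sum has absolute value at most $C(R+\sqrt\iota)/\sqrt d$. □

### B.4 PROOF OF THEOREM 2

Fix $s$ and write $\theta=\theta(s)$, which we may assume is nonzero. Put $\hat\theta=\theta/|\theta|$ and $\chi=|W^\top\hat\theta|$. The matrix $(I-\hat\theta\hat\theta^\top)W$ is independent of $W^\top\hat\theta$. Hence, for a standard Gaussian $\xi\in\mathbb R^N$ independent of $\chi$, we can write
$$WW^\top\theta=\theta+\sigma\xi+\mu,\qquad\sigma=\frac{\chi|\theta|}{\sqrt d},\qquad\mu=(\chi^2-1)\theta-\sigma\langle\xi,\hat\theta\rangle\hat\theta.$$
With probability at least $1-\delta/(2|\mathcal S|)$, we have $\chi\le2$ and $|\mu|\le CR\sqrt{\iota/d}$.

Given any value $\chi\le2$, we have $\sigma\le1$, so $(t\xi,\xi)$ is admissible for $0\le t\le\sigma$. By Lemma 3 and Jensen's inequality, $M=\sigma^{-1}\int_0^\sigma\Psi_\xi(t\xi)\,dt$ satisfies $\mathbb Ee^{M^2}\le2$. Thus $M\le\sqrt\iota$ except with probability $\delta/(2|\mathcal S|)$.

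Since $\Psi_\xi(\theta+t\xi)\le R+\Psi_\xi(t\xi)$, integrating Lemma 3 and using (4) gives
$$\|G_s(WW^\top\theta)-G_s(\theta)\|_1\le|\mu|+C\sigma(\sqrt H+R+M)\le CR\sqrt{(R^2+\iota)/d}.$$
Take a union bound over $s$. The Bellman equations give
$$\|V_z-V_\theta\|_\infty\le\max_s\|G_s(Wz(s))-G_s(\theta(s))\|_1+\gamma\|V_z-V_\theta\|_\infty,$$
which proves the claim. □

### B.5 PROOF OF THEOREM 3

**Lemma 5.** *Let $d\ge C\iota$. With probability at least $1-\delta/2$, all $s$, all $|z|\le\sqrt d$ and all unit vectors $u$ satisfy*
$$\|DG_s(Wz)[Wu]\|_1\le\sqrt L,\qquad\|D^2G_s(Wz)[Wu,Wu]\|_1\le L.$$

*Proof.* We may assume $\|W\|_{\rm op}\le3+\sqrt{N/d}$. If $d\ge N$, the claim follows from (4).

If $d<N$, then (4) shows that both left sides are $CN^2$-Lipschitz in $(z,u)$. Take $N^{-2}$-nets of the ball and the sphere. Their product has at most $e^{Cd\iota}$ points. At each point, apply (5) and Lemma 2 to $(Wz,\sqrt d\,Wu)$ with $q=C'd\iota$. By Markov's inequality, except with probability $2e^{-q}$, the two left sides are at most
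$$C(\sqrt H+\sqrt q)/\sqrt d\le C\sqrt\iota\qquad\text{and}\qquad CqH/d\le C\iota^2.$$
For a large absolute constant $C'$, a union bound covers all net points and states. Passing from the net to all $(z,u)$ adds only a constant. □

To prove the theorem, let $\beta=\max_s|\tilde z(s)-z(s)|$ and
$$\bar A(s)=\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_{\tilde z}}A_z(s,\boldsymbol a)=\langle v_z,G_s(W\tilde z(s))-G_s(Wz(s))\rangle.$$
Lemma 5 and Taylor's theorem give $|\bar A(s)|\le\sqrt L\,\beta$ and
$$\bar A(s)\ge\langle h_z(s),\tilde z(s)-z(s)\rangle-\tfrac L2|\tilde z(s)-z(s)|^2.\tag{7}$$

Let $P_z$ be the state transition matrix of $\boldsymbol\pi_z$. By Lemma 5, each row of $\gamma(P_{\tilde z}-P_z)$ has $\ell_1$ norm at most $\sqrt L\,\beta$. The identity
$$\rho_{\tilde z}-\rho_z=\gamma\rho_z(P_{\tilde z}-P_z)(I-\gamma P_{\tilde z})^{-1}$$
then gives $\|\rho_{\tilde z}-\rho_z\|_1\le\sqrt L\,\beta/(1-\gamma)^2$. By the performance difference identity,
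$$\mathcal J(\boldsymbol\pi_{\tilde z})-\mathcal J(\boldsymbol\pi_z)=\sum_s\rho_{\tilde z}(s)\bar A(s)\ge\sum_s\rho_z(s)\bar A(s)-\frac{L\beta^2}{(1-\gamma)^2}.$$
Insert (7) and use $\sum_s\rho_z(s)=1/(1-\gamma)$. □

### B.6 PROOF OF THEOREM 4

Put $R=2/\alpha$. The events of Appendix B.3 and Lemma 5 hold together with probability at least $1-\delta$. By the choice of $d$, we have $\sqrt d\ge R+1$, the quantity in (6) satisfies $\kappa\le\alpha^2/120$, and the error in Theorem 1 is at most $\alpha$.

**Part (a).** Fix a state, drop it from the notation and let $\theta=Wz$. The optimality condition for the projection is
$$h-W^\top\lambda=L(z^+-z).$$
Here $\lambda_{ib}>0$ only if $(Wz^+)_{ib}=B$, and $\lambda_{ib}<0$ only if $(Wz^+)_{ib}=-B$. The right side has norm at most $\alpha$. Multiplying by $W$ and using Theorem 1 gives
$$\|WW^\top\lambda-g\|_\infty\le3\alpha.\tag{8}$$

We claim that the support $E$ of $\lambda$ has at most $18/\alpha^2$ elements. Otherwise choose $k=\lfloor18/\alpha^2\rfloor+1$ of them, so that $k\kappa\le1/2$. Sum the corresponding rows with the signs of $\lambda$. Since $B\ge1$ and $|z^+|\le3/\alpha$,
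$$k\le\Big\langle z^+,\sum\pm w_{ib}\Big\rangle\le\frac3\alpha\sqrt{k+k^2\kappa}\le\frac3\alpha\sqrt{2k}.$$
This forces $k\le18/\alpha^2$, a contradiction.

The Gram matrix of the rows in $E$ therefore has smallest eigenvalue at least $1-|E|\kappa\ge1/2$. Restricting (8) to $E$ and using $|g|\le1$ yields $|\lambda|\le2(1+3\sqrt{18})<28$. Hence $\|\lambda\|_1\le120/\alpha$ and $\|WW^\top\lambda-\lambda\|_\infty\le\alpha$. With (8), this gives $\|g-\lambda\|_\infty\le4\alpha$. Since $\|W(z^+-z)\|_\infty<1$, the sign conditions on $\lambda$ imply
$$\theta_{ib}\le B-1\ \Rightarrow\ g_{ib}\le4\alpha,\qquad\theta_{ib}\ge1-B\ \Rightarrow\ g_{ib}\ge-4\alpha.\tag{9}$$

Suppose that $A^i(b^*)>\tau$ for some action $b^*$, and let $p^*=\pi^i(b^*)$. Because $z\in\mathcal Z$,
$$g_{ib^*}>\frac{e^{-2B}\tau}{m}=\frac{\tau^2}{2e^2m^2}>4\alpha.$$
By (9), $\theta_{ib^*}>B-1$, so $p^*\ge1/(em)$. An action with $\theta_{ib}<1-B$ has probability at most $p^*e^{2-2B}=p^*\tau/(2m)$, and hence $g_{ib}\ge-p^*\tau/(2m)$. Every other action has $g_{ib}\ge-4\alpha$. Therefore
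$$0=\sum_bg_{ib}>p^*\tau-\frac{p^*\tau}2-4\alpha m\ge\frac{\tau}{2em}-\frac{\tau^2}{15m}>0,$$
which is impossible.

Thus $A^i_z(s,b)\le\tau$ for all $i,s,b$. By the performance difference identity, any unilateral deviation gains at most $\tau/(1-\gamma)=\epsilon$ from any state.

**Part (b).** We show by induction that $|z_k(s)|\le R$ for all $s$. Suppose this holds up to iteration $k$, and let $D_k(s)=z_{k+1}(s)-z_k(s)$. Lemma 5 gives $|h_{z_k}(s)|\le\sqrt L$, so $|D_k(s)|\le1$ and (7) applies.

The projection inequality gives $\langle h_{z_k}(s),D_k(s)\rangle\ge L|D_k(s)|^2$, which also holds trivially at settled states. By (7), the expected advantage of the new policy is at least $\frac L2|D_k(s)|^2$ at every state. The performance difference identity, started at $s$, yields
$$V_{z_{k+1}}(s)\ge V_{z_k}(s)+\tfrac L2|D_k(s)|^2.$$
This proves monotonicity. Since values lie in $[0,1]$, it also gives $\sum_{j\le k}|D_j(s)|^2\le2/L$.

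Every nonzero step is longer than $\alpha/L$. So state $s$ is updated at most $2L/\alpha^2$ times, and
$$|z_{k+1}(s)|\le\sum_{j\le k}|D_j(s)|\le\frac L\alpha\sum_{j\le k}|D_j(s)|^2\le R.$$
This completes the induction. The algorithm terminates, and part (a) applies to its output. □

### B.7 PROOFS OF THEOREMS 5 AND 6

We use the notation of Appendix A. With binary actions, $h=\sum_jg_{j,+}\nu_j$. An agent playing uniformly has $g_{j,+}=\frac12\mathbb E[Qx_j]$. A *dummy* agent affects neither rewards nor transitions, so its coordinates of $g$ vanish.

*Proof of Theorem 5.* For (a), take the reward $\mathbf 1\{x_1=1\}$, add $2^k$ dummies and let $z=0$. Then $h=\nu_1/8$. Given $\nu_1$, the dummies' values $\langle w_{i,+},h\rangle$ are independent centered Gaussians of variance $|h|^2/d$. Their maximum is at least $c\sqrt{k/d}$ with probability at least $1/2$.

For (b) and (c), include one dummy, labelled $0$. Put $\sigma_j=\operatorname{sign}\langle w_{0,+},\nu_j\rangle$ for $1\le j\le k$. For uniform $x\in\{\pm1\}^k$, let
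$$\beta_k=\mathbb E\big[x_1\mathbf 1\{\textstyle\sum_jx_j>0\}\big]=\frac1{2k}\mathbb E\big|\textstyle\sum_jx_j\big|\ge c/\sqrt k.$$
In each case we construct features for which, at one state,
$$h=\tfrac14\tanh(1/2)\,\beta_k\sum_{j=1}^k\sigma_j\nu_j.\tag{10}$$
This suffices. With probability at least $3/4$ we have $\sum_j|\langle w_{0,+},\nu_j\rangle|\ge ck/\sqrt d$, and then (10) gives $\langle w_{0,+},h\rangle\ge c\sqrt{k/d}$.

For (b), take agents $1,\dots,k$ and $1',\dots,k'$ with reward $\mathbf 1\{\sum_jx_jx_{j'}>0\}$. Since $k\le cd$, with probability at least $3/4$ the matrix with rows $\nu_j,\nu_{j'}$ has smallest singular value at least $1/2$. Then some $|z|\le2\sqrt k$ satisfies $\langle\nu_j,z\rangle=0$ and $\langle\nu_{j'},z\rangle=\sigma_j$ for all $j$. The products $x_jx_{j'}$ are uniform and independent of the primed actions. Hence the primed agents have zero advantage, and $\mathbb E[rx_j]=\beta_k\tanh(1/2)\sigma_j$. This gives (10).

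For (c), the initial state has zero reward and leads to an absorbing state that records $(x_1,\dots,x_k)$. In each absorbing state, the reward is $1$ if agent $1$ currently plays $+1$ and $0$ otherwise. Set $z=0$ at the initial state and $z(x)=\operatorname{sign}\langle\sigma,x\rangle\,\nu_1/|\nu_1|^2$ at state $x$. With probability at least $3/4$, these vectors have norm at most $1$. We have $V_z(x)=\frac12+\frac12\tanh(1/2)\operatorname{sign}\langle\sigma,x\rangle$, which gives (10) at the initial state. □

*Proof of Theorem 6.* For uniform $x\in\{\pm1\}^n$, the compact convex set $\{\mathbb E[f(x)x]:\|f\|_\infty\le1\}$ has support function $u\mapsto\mathbb E|\langle u,x\rangle|$. This is at least $|u|/\sqrt2$ (Szarek, 1976). So for every unit $\omega\in\mathbb R^n$ there is $f_\omega$ with $\|f_\omega\|_\infty\le1$ and $\mathbb E[f_\omega(x)x]=\omega/\sqrt2$.

Consider the one-state game with reward $(1+f_\omega)/2$ at $z=0$. Its gradient is
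$$g^\omega_{j,\pm}=\pm(1-\gamma)\,\omega_j/(4\sqrt2),$$
and agent $i$ gains $\omega_i/(2\sqrt2)$ by always playing $+1$.

For (a), let $\Pi_0$ be the orthogonal projection onto $\{\omega:\sum_j\omega_j\nu_j=0\}$. Its trace is at least $n-d\ge n/2$, so $(\Pi_0)_{ii}\ge1/2$ for some $i$. Let $\omega$ be the normalized $i$th column of $\Pi_0$. Then $W^\top g^\omega=0$ and $\omega_i\ge1/\sqrt2$, so agent $i$ gains at least $1/4$.

For (b), use $2d$ active agents and make the rest dummies. Take an $\alpha/2$-net of the unit sphere in $\mathbb R^{2d}$ of size at most $(1+4/\alpha)^{2d}\le\alpha^{-4d}\le|\mathcal S|$. For each net point $\omega'$, create an absorbing state with reward $(1+f_{\omega'})/2$. Fill any remaining states arbitrarily.

With probability at least $1-e^{-2d}$, the active agents' heads have operator norm at most $5$. Choose $\omega$ and $i$ for these heads as in (a), and let $\omega'$ be the nearest net point. At that state,
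$$|h|=|W^\top(g^{\omega'}-g^\omega)|\le\tfrac54|\omega'-\omega|\le\alpha.$$
The state is settled at initialization. Since it is absorbing, it is never updated. Yet agent $i$ can gain at least $1/4-\alpha/(4\sqrt2)>1/5$ there. □
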